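# Exact Dictionary Learning of Dynamical Systems from Optimal Transport Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of dynamical systems can be modelled by writing the spectral decomposition of each evolution operator as an optimal transport barycenter of a few unknown atoms. Fitting this model is a non-convex problem, and we show that even evaluating it is NP-hard. We prove that the atoms can nevertheless be recovered exactly in polynomial time. For the log-Martin cost, almost every dictionary of $d\ge3$ atoms of rank $r\ge3$ in dimension $p\ge2rd$ is computed from $4r^2d^2$ barycenters by linear systems and eigendecompositions alone. The weights and the transport plans are unknown, and the plans may change from one system to the next. No sparsity, anchor system or initialization is needed, and the output is locally Lipschitz in the estimated operators. For general smooth costs satisfying a curvature condition, a second algorithm recovers dictionaries of small diameter $h$. It amplifies errors by $h^{-2}$, which is optimal.

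## 1 Introduction

The eigenvalues and spectral projectors of a Koopman or transfer operator describe the time scales and coherent structures of a system, and they can be estimated from trajectories [3]. When many related systems are observed, one would like to explain all these spectral data by a few characteristic dynamics.

**Dictionaries of dynamical operators.** Germain, Chemlal, Flamary, Kostic and Lounici [1] proposed DOODL for this purpose. It builds on the spectral optimal transport (SGOT) divergence of [2]. They identify the SGOT barycenter as the natural reconstruction model, but replace it by a surrogate because of its cost. They name non-convexity as a limitation. Their bound on the dictionary bias also relies on an unproved Lipschitz dependence of the learned atoms on the training operators [1, App. F].

**Provable dictionary learning.** With a linear decoder, the data do not determine the atoms, since every simplex containing the data fits them exactly. Recovery theorems therefore add assumptions such as sparse codes [4] or anchors [5].

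**Barycentric models.** Wasserstein dictionary learning was introduced in [6]. Weights can be estimated when the atoms are known [7]. Mueller et al. [8] show that two atoms are not identifiable and recover them with a regularizer. Recent algorithms and sample bounds concern a linearized, sparse model [9]. Pennec [10] studies barycentric subspaces of manifolds, whose reference points can be moved freely in constant curvature.

**Research gap.** Atoms and coordinates can be interpreted only if the data determine them and an algorithm can find them. We know of no efficient method that provably recovers the atoms of an optimal transport model from dense, unknown weights and unknown transport plans.

**Contribution.** We give such a method for dynamical operators.

- Theorem 1 solves the realizable learning problem globally by linear algebra, and shows that its solution is unique.
- Theorem 2 shows that the recovered dictionary inherits the estimation rate of the training operators.
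- Proposition 1 shows that decoding is NP-hard. The learning algorithm never computes a barycenter.
- Theorem 3 treats other costs for concentrated dictionaries, with the optimal dependence on noise.

The main observation is that the eigenvalues of a barycenter are bilinear measurements of a single matrix, whose own eigendecomposition is the dictionary. This matrix does not depend on the weights or on the transport plans. To locate the space on which it acts, we decompose an algebra of endomorphisms, an idea used for learning arithmetic circuits in [11].

## 2 Background

**Spectral decompositions.** Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $p>r$. A spectral decomposition $G$ of rank $r$ on $\mathbb K^p$ is an unordered list of *modes* $(\lambda_i,[u_i],[u_{r+i}])$, $i\in[r]$. Here $\lambda_i\in\mathbb K$ is an eigenvalue, and $u_i$ and $u_{r+i}$ are its right and left eigenvectors, defined up to scale. Put
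$$\mathsf R=[r],\qquad \mathsf L=\{r+1,\dots,2r\},\qquad \lambda_{r+i}=\lambda_i,\qquad \mathcal E=\{\{i,r+k\}:i\ne k\}.$$
Biorthogonality means that $u_t^*u_s=0$ for $\{s,t\}\in\mathcal E$ and that $u_{r+i}^*u_i\neq0$. These decompositions form a connected analytic manifold $\mathcal M$.

**Spectral optimal transport.** For $\eta\in(0,1)$, the SGOT divergence used in [1] is
$$d_{\mathcal S}(G,G')=\frac1r\min_{\sigma\in\mathfrak S_r}\sum_{i\in[r]}\Big[\eta|\lambda_i-\lambda'_{\sigma(i)}|^2+(1-\eta)\,\varphi(\delta_{i\sigma(i)})\Big],$$
where $\delta_{ik}=\cos\angle(u_i,u'_k)\cos\angle(u_{r+i},u'_{r+k})$. We read the four projector costs of [1] as squared distances:

| Cost | log-Martin | chordal | Procrustes | geodesic |
|---|---|---|---|---|
| $\varphi(\delta)$ | $-\log\delta^2$ | $1-\delta^2$ | $2(1-\delta)$ | $\arccos^2\delta$ |

The experiments of [1] use the log-Martin cost.

**Dictionary learning.** A dictionary is $A=(A_1,\dots,A_d)\in\mathcal M^d$. Atom $A_j$ has eigenvalues $\lambda_{sj}$ and eigenvectors $a_{sj}$, $s\in[2r]$. For $\alpha$ in the simplex $\Delta\subset\mathbb R^d$, let
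$$\mathrm{Bar}(A,\alpha)=\operatorname*{argmin}_{G\in\mathcal M}\sum_j\alpha_j\,d_{\mathcal S}(G,A_j).$$
With this decoder [1, App. C.1], the learning problem for data $G_1,\dots,G_N$ is
$$\min_{B\in\mathcal M^d,\ \beta^{(n)}\in\Delta}\ \frac1N\sum_n d_{\mathcal S}\big(\mathrm{Bar}(B,\beta^{(n)}),G_n\big).\tag{1}$$

## 3 Exact Recovery of Operator Dictionaries

**Problem setting and assumptions.** Sections 3.1 and 3.2 assume the following.

**(A1)** The cost is log-Martin, $r\ge3$, $d\ge3$, and $p\ge D:=2rd$.

**(A2)** $G_n\in\mathrm{Bar}(A,\alpha^{(n)})$, where $(\alpha^{(1)},\dots,\alpha^{(N)})$ has a density on $\Delta^N$. If there are several barycenters, any of them may be observed.

The density may be supported on an arbitrarily small region far from the vertices. Call $A$ *independent* if its $D$ eigenvectors are linearly independent. Write $V_s=\operatorname{span}_j a_{sj}$. Let $V_{\mathsf R}$ and $V_{\mathsf L}$ be the spans of all right and all left eigenvectors of the atoms, and $V=V_{\mathsf R}+V_{\mathsf L}$.

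### 3.1 The linear structure of barycenters

**Lemma 1.** *Let $G\in\mathrm{Bar}(A,\alpha)$ have unit eigenvectors $U=[u_1,\dots,u_{2r}]$. Discard the atoms of weight zero, and label the modes of the others by an optimal matching to $G$. Define $Y=[y_1,\dots,y_{2r}]$ by*
$$y_s=\sum_j\alpha_j\frac{a_{sj}}{u_s^*a_{sj}}.$$
*Then $\lambda_s=\sum_j\alpha_j\lambda_{sj}$, and*
$$Y=UK,\qquad K=\begin{pmatrix}I&\mu^*\\ \mu&I\end{pmatrix},\qquad \operatorname{diag}\mu=0.\tag{2}$$
*If $A$ is independent, then $K\succ0$, that is, $\|\mu\|<1$.*

For independent $A$, the lemma has two consequences. First, the observed space $S=\operatorname{range}U$ equals $\bigoplus_s\mathbb Ky_s$. It is therefore preserved by the projector onto $V_{\mathsf R}$ along $V_{\mathsf L}$. Second, define $M_{\mathsf R}\in\operatorname{End}(V_{\mathsf R})$ and $M_{\mathsf L}\in\operatorname{End}(V_{\mathsf L})$ by $a_{sj}\mapsto\lambda_{sj}a_{sj}$. Then
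$$u_s^*M_{\mathsf R}y_s=\lambda_s\quad(s\in\mathsf R),\qquad u_s^*M_{\mathsf L}y_s=\lambda_s\quad(s\in\mathsf L).\tag{3}$$
Neither statement refers to the weights or to the matchings.

### 3.2 Learning by linear algebra

**Algorithm 1.** The input is $G_1,\dots,G_N$, with unit eigenvectors $U_n$ and $S_n=\operatorname{range}U_n$.

1. Set $V=\sum_nS_n$. Solve the linear equations defining $\mathcal A=\{T\in\operatorname{End}(V):TS_n\subseteq S_n\text{ for all }n\}$.
2. Diagonalize a Gaussian random element of $\mathcal A$. In each eigenspace $W$, choose $0\ne U_1c\in W\cap S_1$. Call $W$ *right* if $\|c_{\mathsf R}\|>\|c_{\mathsf L}\|$, and *left* otherwise. Let $V_{\mathsf R}$ and $V_{\mathsf L}$ be the sums of the right and of the left eigenspaces.
3. For each sample and each $s\in\mathsf R$, let $y_s$ be the point of $V_{\mathsf R}\cap(u_s+\operatorname{span}\{u_t:t\in\mathsf L\})$. Proceed symmetrically for $s\in\mathsf L$.
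4. Solve the equations (3), pooled over all samples, for $M_{\mathsf R}$ and $M_{\mathsf L}$.
5. Diagonalize both matrices. Each eigenvalue, with its two eigenvectors, is a mode. If $\Pi$ is its spectral projector for $M_{\mathsf R}$, its weight in a sample is $\sum_{s\in\mathsf R}u_s^*\Pi y_s$. Modes with the same weight in the first sample form an atom.

In exact arithmetic this takes three eigendecompositions and a number of operations polynomial in $p,r,d,N$.

**Theorem 1 (Exact recovery).** *Assume (A1) and (A2). For almost every $A\in\mathcal M^d$, with probability one, the barycenters exist and the following hold.*

1. *If $N\ge4r^2d^2$, Algorithm 1 returns $A$ and all the weights $\alpha^{(n)}$, up to a permutation of the atoms.*
2. *If $N>16r^2d^2$, then $A$ is the only dictionary with at most $d$ atoms of which all the $G_n$ are barycenters. In particular, Algorithm 1 computes the unique exact fit in (1).*

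The difficulty is to show that the linear systems have no other solutions. Barycenters have no closed form here, and different samples may lie on different branches of the optimality conditions. Appendix B places all branches on one irreducible variety and then checks a single explicit branch.

**Statistical guarantees.** In applications the $G_n$ are estimated from trajectories.

**Theorem 2 (Stability).** *In the setting of Theorem 1(1), there are almost surely $C,\varepsilon_0>0$, depending on the exact data and the Gaussian draw, with the following property. Suppose $d_{\mathcal S}(\widehat G_n,G_n)\le\varepsilon^2$ for all $n$, with $\varepsilon\le\varepsilon_0$. Then the thresholded version of Algorithm 1 in Appendix C returns, up to a permutation,*
$$d_{\mathcal S}(\widehat A_j,A_j)\le C\varepsilon^2,\qquad\|\widehat\alpha^{(n)}-\alpha^{(n)}\|\le C\varepsilon .$$

Thus a fixed number of training systems suffices, and any convergence rate for their operators is also a rate for the atoms. For this estimator, Theorem 2 supplies the type of inequality assumed in [1].

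**Decoding is harder than learning.** Wasserstein barycenters are NP-hard to compute in growing dimension [13]. The same holds in our setting.

**Proposition 1.** *For fixed $\eta$, $r=3$ and uniform weights, it is NP-hard to approximate $\inf_G\sum_j\alpha_jd_{\mathcal S}(G,A_j)$ within $cd^{-6}$, for a constant $c>0$. This holds for independent dictionaries, and it persists under arbitrary perturbations of the atoms of size $d^{-7}$.*

The hard instances thus fill open sets, on almost all of which Theorem 1 applies.

### 3.3 General costs and the dependence on noise

Let $c(x,a)\ge0$ be a smooth cost near a point $o$ of any manifold. Assume that it vanishes on the diagonal and has a positive definite Hessian in $x$ there. Use this Hessian as the inner product at $o$. In the coordinates $\xi=-\nabla_ac(x,o)$ and $\zeta=-\nabla_xc(o,a)$,
$$c=f(\xi)+g(\zeta)-\langle\xi,\zeta\rangle+q(\xi,\zeta)+O\big(|\xi|^2|\zeta|^2(|\xi|+|\zeta|)\big),\tag{4}$$
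where $q$ is quadratic in each argument. Up to a constant, $q$ is the cross-curvature of the cost [15]. Define a bilinear map $Q$ by $Q(\xi;\zeta\otimes\zeta)=\nabla_\xi q(\xi,\zeta)$.

Call a subspace $E$ of the tangent space *curved* if no nonzero linear map $T:E\to\operatorname{Sym}^2E$ satisfies $Q(e;T(e))\in E$ for all $e\in E$. In this subsection, barycenters are taken in a fixed small neighborhood of $o$.

**Theorem 3 (Concentrated dictionaries).** *Let $d\ge3$. Let the atoms be $\zeta_j=hv_j$, where the $v_j$ are affinely independent and their differences span a curved subspace. Suppose the weights $\alpha^{(1)},\dots,\alpha^{(N)}$ lie on no quadric of the hyperplane $\sum_j\alpha_j=1$. Then there are $h_0,c_0,C>0$ such that, for $h<h_0$ and $\varepsilon\le c_0h^3$:*

1. *Given $o$, $h$ and the barycenters up to error $\varepsilon$, an explicitly initialized iteration with contraction ratio at most $Ch$ recovers the atoms up to error $C\varepsilon/h^2$.*
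2. *No estimator has worst-case error below $\varepsilon/(Ch^2)$ over dictionaries near this one.*

**Proposition 2.** *Let $2\le d-1\le\min(p-r,\dim_{\mathbb R}\mathbb K^r)$. For each of the four SGOT costs, almost every $(d-1)$-dimensional tangent subspace at almost every $o\in\mathcal M$ is curved.*

**Discussion.** In both algorithms, the nonlinearity of the barycenter provides the information that sparsity provides in linear models. As $h\to0$ the model becomes linear, and Theorem 3 measures how quickly this information is lost. The dimensions of the Langevin experiment of [1] ($p=400$, $r=3$, $3\le d\le5$) satisfy (A1). Those of its plasma experiment ($p=64$, $r=40$, $d=12$) satisfy the hypothesis of Proposition 2.

## 4 Conclusion

Under the barycentric model, the atoms of an operator dictionary are determined by the data and can be computed without non-convex optimization.

The results have limits. They concern data that follow the model up to small errors, and the optimal transport decoder rather than the projection surrogate of [1]. The constants in Theorems 2 and 3 depend on the instance, and we do not prove that they are polynomially bounded. Theorem 1 covers generic complex operators and generic real operators with real spectrum, but not the constraint of conjugate pairs. The sample sizes are not optimized.

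## A Optimality Conditions

*Proof of Lemma 1.* A barycenter also minimizes the objective with its matchings frozen. The eigenvalue part of that objective is a weighted least-squares problem, which gives $\lambda_s$. Up to constants, the eigenvector part is $\sum_s\log\|u_s\|^2+\Phi(U)$, where
$$\Phi(U)=-\sum_{s,j}\alpha_j\log|u_s^*a_{sj}|^2.$$
This is finite at generic points, hence at the minimum. At unit vectors, its gradient in $\bar u_s$ is $u_s-y_s$. The constraints along $\mathcal E$ have independent differentials, because the left eigenvectors are independent. The Lagrange rule, with multiplier term $\sum_{s\ne t}K_{ts}u_s^*u_t$, gives (2).

Now let $A$ be independent. Consider the relaxed problem of minimizing $\Phi(U)$ over
$$\{(U,\Gamma):\ \Gamma\succeq U^*U,\ \ \Gamma_{ss}=1,\ \ \Gamma_{st}=0\text{ on }\mathcal E\}.$$
This set is compact and convex, and $(0,I)$ is strictly feasible. A minimizer exists, and it also minimizes the linearization of $\Phi$ at that point. The KKT conditions give $K\succeq0$, supported on the diagonal and on $\mathcal E$, with
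$$Y=UK,\qquad K(\Gamma-U^*U)=0.$$
The $y_s$ are nonzero, since $u_s^*y_s=1$, and they lie in independent subspaces. So $Y$ has rank $2r$. Hence $U$ has rank $2r$, $K\succ0$ and $\Gamma=U^*U$. Also $K_{ss}=(U^*Y)_{ss}=1$.

Such a $U$ is a limit of points of $\mathcal M$: add to each $u_i$ a small multiple of the vector dual to $u_{r+i}$ in the basis $U$. The relaxation therefore has the same infimum as the original problem. Every barycenter is then a relaxed minimizer, so its $K$ is positive definite. ∎

The proof also shows that a barycenter exists if, for every labeling, the relaxed minimizers satisfy $u_{r+i}^*u_i\ne0$ for all $i$.

## B Absence of Accidental Linear Relations

### B.1 Setup and notation

Fix an independent dictionary, a labeling of its modes, and $\alpha$ in the open simplex. A *stationary point* is a matrix $U$ with unit columns, taken up to phases, such that:

- its columns are orthogonal along $\mathcal E$;
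- $u_s^*a_{sj}\neq0$ for all $s,j$;
- it satisfies (2).

As above, $K$ is invertible and $S=\operatorname{range}U=\bigoplus_s\mathbb Ky_s$. Call $T\in\operatorname{End}(V)$ *block scalar* if it acts as a scalar on each $V_s$.

**Proposition 3.** *Under (A1), almost every dictionary is independent, has $rd$ distinct eigenvalues, and has the following properties for every labeling.*

*(a) For almost every $\alpha$ there are countably many stationary points. Each has $u_{r+i}^*u_i\ne0$ for all $i$, and $K_{st}\ne0$ on $\mathcal E$.*

*(b) If $T\in\operatorname{End}(V)$ is not block scalar, then for almost every $\alpha$ no stationary point satisfies $TS\subseteq S$.*

*(c) If $0\ne M\in\operatorname{End}(V_{\mathsf R})$, then for almost every $\alpha$ no stationary point satisfies $u_s^*My_s=0$ for all $s\in\mathsf R$. The same holds for $\mathsf L$.*

### B.2 Proof of Proposition 3

Dependence and repeated eigenvalues are proper analytic conditions on the connected manifold of dictionaries, so they define null sets. There are finitely many labelings, and we fix one.

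Identify $a_{sj}$ with the standard basis vector $e_{sj}$ of $\mathbb K^D$. The inner product becomes a Gram matrix $H$. It lies in the real vector space $\mathcal H$ of Hermitian matrices with $H_{(s,j),(t,j)}=0$ for $\{s,t\}\in\mathcal E$. Taking the Gram matrix of independent vectors is a submersion, and (a)–(c) do not depend on the scaling of the $a_{sj}$. It therefore suffices to prove them for almost every positive definite $H\in\mathcal H$.

**Step 1: All branches lie on one irreducible variety.** Write $y_s=\sum_jy_{sj}e_{sj}$ and $U=YK^{-1}$. Choose the phases so that each $y_{s1}$ is real. Stationarity is equivalent to
$$y_{sj}\,u_s^*He_{sj}=\alpha_j\ \ (j\ge2),\qquad u_s^*Hu_s=1,\qquad u_t^*Hu_s=0\ \ (\{s,t\}\in\mathcal E).\tag{5}$$
The equation for $j=1$ follows from these, because $u_s^*Hy_s=\sum_tK_{ts}u_s^*Hu_t=1$.

Let $\mathcal I$ be the set of solutions $(y,K,\alpha,H)$ of (5) with all $y_{sj}\ne0$, $\det K\ne0$, $\sum_j\alpha_j=1$ and $H\in\mathcal H$. We impose no positivity.

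For fixed $(y,K,\alpha)$, the equations (5) are affine in $H$. We claim that their linear parts, together with the equations defining $\mathcal H$, are independent. A real linear combination of them has the form $H\mapsto\operatorname{tr}(HX)$, with
$$X=X_0+\sum_s(b_su_s^*+u_sb_s^*)+U\nu U^*.$$
Here $X_0$ is Hermitian and supported on the entries that vanish in $\mathcal H$, $b_s\in\operatorname{span}\{e_{sj}:j\ge2\}$, and $\nu$ is Hermitian. Suppose $X=0$.

Let $\varpi$ be the quotient map onto $\mathbb K^D/S=\bigoplus_sV_s/\mathbb Ky_s$. Then $\varpi X_0\varpi^*=0$. For each $s$, the vectors $y_{sj}\varpi e_{sj}$ with $j\ge2$ form a basis of $V_s/\mathbb Ky_s$, and the vector with $j=1$ is minus their sum. In these bases, the $(s,t)$ block of $\varpi X_0\varpi^*$ is
$$\operatorname{diag}(\gamma_2,\dots,\gamma_d)+\gamma_1\mathbf 1\mathbf 1^\top,$$
where the $\gamma_j$ are nonzero multiples of the entries of $X_0$. Since $d\ge3$, all $\gamma_j$ vanish, so $X_0=0$.

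Next, $\varpi X=0$ gives $b_s\in S\cap V_s=\mathbb Ky_s$. As $y_{s1}\ne0$, this forces $b_s=0$. Finally $\nu=0$, which proves the claim. Since $\nu$ was an arbitrary Hermitian matrix, the function $u_{r+i}^*Hu_i$ is also nonconstant on each solution set.

Thus $\mathcal I$ is an affine bundle over a Zariski-open subset of a real affine space. Cramer's rule parametrizes it rationally, outside a null set, by a Zariski-open subset of a real affine space. Consequently, *a rational function that is regular and nonzero at one point of $\mathcal I$ is nonzero almost everywhere on $\mathcal I$.*

**Step 2: Reduction to one branch.** The system (5) has as many real equations as $(y,K)$ has real coordinates. So $\pi:\mathcal I\to\{(H,\alpha)\}$ is a map between manifolds of equal dimension, and it sends null sets to null sets. Its critical points are the zeros of the Jacobian determinant $J$ of (5) with respect to $(y,K)$. By Sard's theorem, for almost every $(H,\alpha)$ all preimages have $J\neq0$, and so are isolated. Together with Step 1 and Fubini's theorem, this proves (a).

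Through a point with $J\ne0$ passes an analytic branch $\alpha\mapsto(y,K)$, with $H$ fixed. Its Taylor coefficients are rational functions on $\mathcal I$, regular where $J\ne0$. Fix $s$. Call the point *$s$-good* if the following hold along this branch.

- If $T_{ts}:V_s\to V_t$ is linear and $(T_{ts}y_s)\wedge y_t\equiv0$, then $T_{ts}=0$ for $t\ne s$, and $T_{ss}$ is scalar.
- If $M$ maps $V_s$ linearly into whichever of $V_{\mathsf R},V_{\mathsf L}$ contains $V_s$, and $u_s^*HMy_s\equiv0$, then $M=0$.

Each condition says that finitely many analytic germs are linearly independent. Equivalently, some minor of their Taylor coefficients is nonzero. By Step 1, if one $s$-good point exists, then almost every point of $\mathcal I$ is $s$-good.

Suppose this holds for every $s$. For almost every $H$ and almost every $\alpha$, all preimages are then $s$-good for every $s$. Fix such an $H$, and cover its good points by countably many connected branches. The inclusion $TS\subseteq S$ is equivalent to $(T_{ts}y_s)\wedge y_t=0$ for all $s,t$. So on each branch, the relation in (b) or (c) is the vanishing of a nonzero analytic function of $\alpha$. This proves (b) and (c).

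It remains to construct an $s$-good point. Put $\kappa_t=(K^{-1})_{ts}$, so that $u_s=\sum_t\kappa_ty_t$. It suffices to find a real branch for which the block $H_{\mathsf{LR}}$ is invertible and the functions
$$\kappa_t\,y_{tj}\,y_{sk}\quad(t\ne s;\ j,k\in[d]),\qquad\kappa_s\,y_{sj}\,y_{sk}\quad(j\le k)\tag{6}$$
are linearly independent. Indeed, the first condition for goodness follows by comparing coefficients. For the second, say $s\in\mathsf R$. Then $u_s^\top HMy_s\equiv0$ forces the $V_t$-component of $HM$ to vanish for all $t\ne s$. In particular $H_{\mathsf{LR}}M=0$, so $M=0$. Real functions that are independent over $\mathbb R$ are independent over $\mathbb C$, so the same branch serves for both fields.

**Step 3: An explicit branch.** Since $r\ge3$, the graph $([2r],\mathcal E)$ is connected. Take a breadth-first spanning tree rooted at $s$. Let $t^-$ denote the parent of $t$, and $P(t)$ the set of non-root vertices on the path from $s$ to $t$.

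Choose distinct numbers $g_t>0$, and set $H=H^0+\epsilon C$. The matrix $H^0$ is block diagonal, with blocks
$$\begin{pmatrix}1&\tau g_t\mathbf 1^\top\\ \tau g_t\mathbf 1&I_{d-1}\end{pmatrix}.$$
The symmetric matrix $C$ has entries $1$ at $((t^-,1),(t,2))$ and $((t^-,1),(t,3))$ for each $t\ne s$, and at the transposed positions. Its other entries are zero. Thus $H\in\mathcal H$.

At $\epsilon=0$ and $\alpha=(1,0,\dots,0)$, the system (5) has the solution $y_t=e_{t1}$, $K=I$. Its Jacobian there is triangular, with diagonal entries $\tau g_t$, $2$ and $-2$. For $\tau\ne0$ this gives an analytic branch, which is real by uniqueness. It lies in $\mathcal I$ when all $\alpha_j$ are nonzero.

At $\epsilon=0$ the blocks decouple and $K=I$. Expanding the last equation of (5) to first order in $\epsilon$ gives
$$K_{t^-t}=\tfrac\epsilon2\,y_{t^-1}(y_{t2}+y_{t3})+O(\epsilon^2),$$
while $K$ is $O(\epsilon^2)$ on the edges outside the tree. In the Neumann series for $K^{-1}$, the leading contribution to $\kappa_t$ therefore comes from the tree path:
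$$\kappa_t=(-\epsilon/2)^{|P(t)|}\Big(\prod_{v\in P(t)}y_{v^-1}(y_{v2}+y_{v3})+O(\epsilon)\Big).$$

At $\epsilon=0$, put $\alpha_j=\tau^2x_j$ and $y_{tj}=\tau z_{tj}$ for $j\ge2$. The equations become
$$z_{tj}(z_{tj}+g_ty_{t1})=x_j,\qquad y_{t1}^2+\tau^2\sum_{j\ge2}\big(2g_ty_{t1}z_{tj}+z_{tj}^2\big)=1.$$
Their solution near $x=0$ is analytic in $\tau$, including at $\tau=0$. There $y_{t1}=1$ and
$$z_{tj}=\tfrac12\Big(\sqrt{g_t^2+4x_j}-g_t\Big).$$
Set $z_{t1}=1$. Divide the functions (6) by suitable constants, and let first $\epsilon\to0$ and then $\tau\to0$. Their Taylor coefficients converge to those of
$$w_t\,z_{tj}\,z_{sk},\qquad w_t=\prod_{v\in P(t)}(z_{v2}+z_{v3}).\tag{7}$$

**Step 4: Independence.** The polynomials $g_t^2+4x_j$ are irreducible and pairwise non-proportional. No nonempty product of distinct ones is a square. Hence the squarefree monomials in the $z_{tj}$, $j\ge2$, are linearly independent over $\mathbb R(x)$.

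A linear relation among the functions (7) reads
$$\sum_{t\ne s}w_t\sum_jz_{tj}\,\ell_{tj}(z_s)+\chi(z_s)=0,$$
with linear forms $\ell_{tj}$ and a quadratic form $\chi$. Suppose some $\ell_{tj}\ne0$, and choose such a $t$ of maximal depth. Let $F$ be the field generated over $\mathbb R(x)$ by the $z_{vj}$ with $v\ne t$. All terms with an index other than $t$ lie in $F$, and so does $w_{t^-}\neq0$.

Modulo $F$, the elements $(z_{t2}+z_{t3})z_{tj}$, $j\in[d]$, are
$$z_{t2}+z_{t3},\qquad z_{t2}z_{t3}-g_tz_{t2},\qquad z_{t2}z_{t3}-g_tz_{t3},\qquad (z_{t2}+z_{t3})z_{tj}\quad(j\ge4).$$
These are independent over $F$ modulo $F$, because $g_t\ne0$. So $\ell_{tj}(z_s)\equiv0$ for every $j$. Since $z_{s2},\dots,z_{sd}$ are local coordinates, each form $\ell_{tj}$ is zero, a contradiction. Thus all $\ell_{tj}$ vanish, and then $\chi$ vanishes too.

The nonvanishing of a Taylor minor is an open condition. So the functions (6) are independent for a small $\tau$ and then a small $\epsilon$. Finally, add a small constant to the entries $((i,j),(r+i,j))$ of $H$ and to their transposes. This keeps $H$ in $\mathcal H$, preserves independence, and makes $H_{\mathsf{LR}}$ invertible. A nearby point of the branch with positive weights is $s$-good. ∎

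## C Main Results

### C.1 Proof of Theorem 1

Fix $A$ as in Proposition 3. Barycenters exist almost surely, by (a) and the remark ending Appendix A. Each is a stationary point for some labeling.

**Step 1: The samples remove all spurious solutions.** Let $\mathcal W_n$ be the space of $M\in\operatorname{End}(V_{\mathsf R})$ with $u_s^*My_s=0$ for all $s\in\mathsf R$ in the first $n$ samples. If $\mathcal W_{n-1}\ne0$, apply (c) to a nonzero element of it. This gives $\dim\mathcal W_n<\dim\mathcal W_{n-1}$ almost surely.

This conclusion holds simultaneously for all labelings and all choices of stationary points, because there are only countably many. The exceptional sets are semialgebraic, so Fubini's theorem applies. Thus $\mathcal W_N=0$, and likewise for $\mathsf L$. In particular the vectors $y_s$ span $V$, since otherwise a nonzero $M$ would annihilate all those on one side. Hence $\sum_nS_n=V$.

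Let $\mathcal A_n$ be the algebra of endomorphisms of $V$ preserving $S_1,\dots,S_n$. By (b), almost surely either $\dim\mathcal A_n<\dim\mathcal A_{n-1}$, or $\mathcal A_{n-1}$ is block scalar for the labeling of sample $n$. Since $\dim\mathcal A_0=D^2\le N$ and $I\in\mathcal A_N$, the second case occurs for some $n$. Hence $\mathcal A=\mathcal A_N$ is diagonal in the basis $(a_{sj})$.

**Step 2: The algorithm is correct.** The eigenspaces of a Gaussian element of $\mathcal A$ are almost surely the common eigenspaces of $\mathcal A$. The projector onto $V_{\mathsf R}$ along $V_{\mathsf L}$ belongs to $\mathcal A$. So each eigenspace $W$ lies in $V_{\mathsf R}$ or in $V_{\mathsf L}$.

The spectral projector onto $W$ belongs to $\mathcal A$, so it preserves $S_1$. It does not annihilate $S_1$, because every $a_{sj}$ occurs in some $y_s$ with a nonzero coefficient. Thus $W\cap S_1\ne0$.

By (2), the vectors of $S_n\cap V_{\mathsf R}$ have coordinates $(c,\mu c)$ in the basis $U_n$, and those of $S_n\cap V_{\mathsf L}$ have coordinates $(\mu^*c,c)$. Since $\|\mu\|<1$, the test in the second step of the algorithm is correct. The same description shows that the third step has the unique solution $y_s$.

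By Step 1, the system (3) has a unique solution. The matrices $M_{\mathsf R}$ and $M_{\mathsf L}$ have simple spectrum, so their eigendecompositions give all the modes. If $\Pi$ belongs to a mode of atom $j$, then $\Pi y_s\ne0$ for exactly one $s\in\mathsf R$, and for that index $u_s^*\Pi y_s=\alpha_j$. The coordinates of $\alpha^{(1)}$ are almost surely distinct, so the grouping is correct. This proves part 1.

**Step 3: Independent competitors.** Suppose an independent dictionary $B$ with $d$ atoms also has all the $G_n$ as barycenters. Lemma 1 applies to $B$. It gives $S_n\subseteq V^B$ for all $n$, hence $V^B=V$. The projector onto $V^B_{\mathsf R}$ along $V^B_{\mathsf L}$ then belongs to $\mathcal A$.

The test in the second step is valid for $B$ too, so $V^B_{\mathsf R}=V_{\mathsf R}$ and $V^B_{\mathsf L}=V_{\mathsf L}$. Therefore $B$ has the same vectors $y_s$, the same matrices in (3), the same modes, and the same weight for each mode. Thus $B=A$ up to order.

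**Step 4: Dependent competitors.** A smaller dictionary can be padded with repeated atoms, so it falls under this case.

Fix a labeling of $A$, and a subspace $W$ of dimension at most $d$ that is not one of the $V_t$. We claim that, for almost every $\alpha$, every stationary point has $S\cap W=0$.

Replace $W$ by $W\cap V$, and let $P_t$ be the coordinate projector onto $V_t$. By (c), for almost every $\alpha$ the vector $y_t$ avoids any given proper subspace of $V_t$. Suppose $0\ne\sum_tc_ty_t\in W$. If $P_tW\ne V_t$, then $c_t=0$ outside a null set. If $P_tW=V_t$, then $P_t|_W$ is bijective and $c_t\ne0$. There are two cases.

- Two indices $t,t'$ are of the second kind. Then the fixed map $P_{t'}(P_t|_W)^{-1}$ sends $y_t$ into $\mathbb Ky_{t'}$. By (b), this happens only on a null set.
- Exactly one index $t$ is of the second kind. Then $y_t$ lies in the proper subspace $W\cap V_t$ of $V_t$. This also happens only on a null set.

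This proves the claim.

For a dependent $B$, let $Z_B$ be the set of $\alpha$ for which some stationary point $U$ of $(A,\alpha)$ also satisfies $Y^B=UK^B$, as in (2), for some labeling and weights of $B$. We show that $Z_B$ is null.

Fix both labelings, and discard the null sets given by (a) and by the claim for the spaces $V_s^B$. Since $0\ne y_s^B\in S\cap V_s^B$, we get $V_s^B=V_t$ for some $t$, and $y_s^B\in\mathbb Ky_t$. So column $s$ of $K^B$ is proportional to column $t$ of $K$. By (a), the latter is supported exactly on $t$ and its neighbors in $\mathcal E$. This set must be contained in the set formed by $s$ and its neighbors. If $t\ne s$, then $t$ is a neighbor of $s$, and its $r-1\ge2$ neighbors lie on the same side as $s$, which is impossible. Thus $V_s^B=V_s$ for all $s$, contradicting the dependence of $B$.

We finish with a dimension count in the style of [14]. A unitary map fixing $V$ pointwise moves the eigenvectors of $B$ into a fixed space of dimension at most $2D$, without changing $Z_B$. The eigenvectors of dependent dictionaries then range over a semialgebraic set of real dimension at most $4D^2$. Each $Z_B$ is semialgebraic and null, so it has dimension at most $d-2$. Hence
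$$\{(B,\alpha^{(1)},\dots,\alpha^{(N)}):\ \alpha^{(n)}\in Z_B\text{ for all }n\}$$
has dimension at most $4D^2+N(d-2)$. This is less than $N(d-1)$ when $N>4D^2=16r^2d^2$. Its projection to $\Delta^N$ is therefore null, which proves part 2. ∎

### C.2 Proof of Theorem 2

For small $\varepsilon$, order the modes of $\widehat G_n$ and choose their phases so that they are within $O(\varepsilon)$ of the exact modes. The algorithm does not depend on these choices. Modify its five steps as follows.

1. Take for $V$ the leading $D$-dimensional left singular space of $[\widehat U_1,\dots,\widehat U_N]$, and project the data onto it. Let $P_n$ be the orthogonal projector onto $S_n$. Take for $\mathcal A$ the span of the right singular vectors of $T\mapsto((I-P_n)TP_n)_n$ with singular value at most $\sqrt\varepsilon$.
2. Project a Gaussian matrix onto this span, and merge eigenvalues closer than $\sqrt\varepsilon$. For the Riesz projector $P$ of each cluster, apply the test to a leading left singular vector of $PP_1$, with coordinates computed by least squares.
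3. Solve for the $y_s$ by least squares.
4. Solve (3) by least squares.
5. Treat numbers closer than $\sqrt\varepsilon$ as equal. In each atom, project every left eigenvector orthogonally off the right eigenvectors of the other modes.

At the exact data, the singular spaces are separated by a gap, the least-squares problems have full column rank, and the eigenvalue clusters are separated. The corresponding operations are therefore locally Lipschitz.

The eigenvalues of a diagonalizable matrix move by $O(\varepsilon)$ under a perturbation of size $O(\varepsilon)$. The tested vector is within $O(\varepsilon)$ of a unit vector of $W\cap S_1$, where the test has a uniform margin. So all discrete decisions are correct for small $\varepsilon$, and the output moves by $O(\varepsilon)$. Finally, $d_{\mathcal S}$ is locally comparable to a squared distance. ∎

### C.3 Proof of Proposition 1

We reduce from MAX-CUT. For a graph on $d$ vertices, let $w_j$ be the signed incidence vector of vertex $j$. Then $\|w_j\|^2\le d$, and $\|\sum_j\sigma_jw_j\|^2=4\operatorname{cut}(\sigma)$ for $\sigma\in\{\pm1\}^d$. Let $e,e',f$ be orthonormal and orthogonal to all the $w_j$. Put $h=c_0d^{-2}$ with $c_0$ small.

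First consider degenerate atoms, with all eigenvalues zero. The (right, left) pairs of atom $j$ are
$$(e+hw_j,\,f),\qquad(e-hw_j,\,f),\qquad(e',e').$$
Any such list, orthogonal along $\mathcal E$, is a limit of independent points of $\mathcal M$. To see this, add to each vector a small multiple of its own new basis vector, and add to both vectors of each mode a small multiple of one further new basis vector. We take $p$ polynomially large so that enough basis vectors are available.

The infimum is $O(h^2d)$. At a near-minimizer, every $d_{\mathcal S}(G,A_j)$ is thus $O(h^2d^2)$, so all matched vectors make small angles. The third modes are therefore matched together, and the remaining matchings amount to a choice of signs $\sigma$.

For $v\perp e$ with $\|v\|=O(h\sqrt d)$, a range that contains the minimizers,
$$-\log\cos^2\angle(e+v,\,e+h\sigma_jw_j)=\|v-h\sigma_jw_j\|^2+O(h^4d^2).$$
The unconstrained minimizers have left vectors $f,f,e'$ and are orthogonal along $\mathcal E$, so they lie in the closure of $\mathcal M$. The infimum therefore equals
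$$\tfrac23(1-\eta)\,h^2\Big(\frac1d\sum_j\|w_j\|^2-\frac{4\operatorname{maxcut}}{d^2}\Big)+O(h^4d^2).$$
For small $c_0$, knowing this within $cd^{-6}$ determines the maximum cut.

All matched cosines at near-minimizers exceed $1/2$. Perturbing the atoms by $\rho$ thus changes the infimum by $O(\rho)$. Taking $\rho=O(d^{-7})$, we may make the atoms into an independent dictionary as above and then perturb them arbitrarily. ∎

## D Concentrated Dictionaries

### D.1 Proof of Theorem 3

In the coordinates of Section 3.3, the function $c(x,a)-c(x,o)-c(o,a)+\langle\xi,\zeta\rangle$ vanishes to second order in each variable separately. This gives (4). Expansions of this kind for Riemannian means appear in [16].

**Step 1: The barycenter map.** Use $X=\nabla f(\xi)=\xi+O(|\xi|^2)$ as the chart for the data. Let $\theta=(w,\beta)$ describe atoms $hw_j$ and weights $\beta^{(n)}$, and let $\theta^*$ be the true value. The first-order condition and the implicit function theorem give
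$$X_n/h=\bar w_n-h^2\,\mathcal N_h(w,\beta^{(n)}),\qquad\bar w_n=\sum_j\beta_j^{(n)}w_j.\tag{8}$$
Here $\mathcal N$ is smooth in all its arguments, including $h$, and
$$\mathcal N_0(w,\beta)=Q\Big(\sum_j\beta_jw_j;\ \sum_j\beta_jw_j\otimes w_j\Big).$$

Order the samples so that the first $d$ weight vectors are affinely independent. Given points $x_n=X_n/h$, let $t_n$ be the barycentric coordinates of the orthogonal projection of $x_n$ onto $\operatorname{aff}(x_1,\dots,x_d)$, and let $\rho_n$ be the residual. Define
$$\Xi_h(\theta)=\big(x_1,\dots,x_d,\ (t_n),\ (\rho_n/h^2)\big).$$
The residuals vanish on the points $\bar w_n$. By (8), $\Xi_h$ therefore extends smoothly to $h=0$, and $\Xi_h-\Xi_0=O(h)$ in $C^1$ near $\theta^*$.

**Step 2: Inverting $\Xi_0$.** The first two components of $\Xi_0(\theta)$ give the points $\bar w_n$ and their affine hull $x_0+E$, with $x_0\perp E$. The last component gives the errors of affine interpolation of $-\Pi_{E^\perp}\mathcal N_0$, a polynomial of degree two on this hull. The points lie on no quadric, so these errors determine its quadratic part. Up to sign, that part is
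$$e\mapsto\Pi_{E^\perp}Q\big(e;\ x_0\otimes e+e\otimes x_0+T(e)\big),\qquad T(e)=\sum_j\ell_j(e)\,e_j\otimes e_j.$$
Here $e_j=w_j-x_0$, and $\ell_j$ is the linear part of the $j$-th barycentric coordinate. Being curved is an open condition on $E$, and it lets us recover $T$ by a least-squares problem of full column rank.

We now recover the vertices from $T$, as in simultaneous-diagonalization methods for tensors [12]. For affine functions $\phi,\psi$ on $E$, let $\phi\circ\psi$ be the affine function that agrees with $\phi\psi$ at the vertices. This product is associative. For linear $\phi,\psi$,
$$\phi\circ\psi=\phi\star\psi+b(\phi,\psi),\qquad(\phi\star\psi)(e)=\langle\phi\otimes\psi,T(e)\rangle,$$
with $b(\phi,\psi)$ a constant. Taking linear parts in the associativity identity gives
$$(\phi\star\psi)\star\omega+b(\phi,\psi)\,\omega=\phi\star(\psi\star\omega)+b(\psi,\omega)\,\phi.$$
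Since $\dim E\ge2$, we may choose $\omega$ independent of $\phi$. This determines $b$, and hence the whole product, from $T$.

Multiplication by a generic linear $\phi$ has the simple eigenvalues $\phi(e_j)$. Its eigenvectors are proportional to the barycentric coordinate functions, which give the vertices and the weights. These operations define a smooth map $\Psi$ near $\Xi_0(\theta^*)$, with $\Psi\circ\Xi_0=\mathrm{id}$ near $\theta^*$.

**Step 3: Iteration.** The noisy data give $\widehat\Xi$ with $\|\widehat\Xi-\Xi_h(\theta^*)\|\le C\varepsilon/h^3$. Start at $\Psi(\widehat\Xi)$ and iterate
$$\theta\mapsto\Psi\big(\widehat\Xi-\Xi_h(\theta)+\Xi_0(\theta)\big).$$
On a fixed small ball around $\theta^*$, this map has Lipschitz constant $O(h)$, and it moves $\theta^*$ by $O(\varepsilon/h^3)$. For small $h_0$ and $c_0$, it maps the ball into itself, and the ball contains the starting point. The iterates converge to a point within $O(\varepsilon/h^3)$ of $\theta^*$. Multiplying by $h$ proves part 1.

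**Step 4: Lower bound.** Dilate the simplex $(v_j)$ by the factor $1+t$ about its centroid. Change the weights so that the points $\bar w_n$ stay fixed. The new weights remain in $\Delta$. By (8), the barycenters move by $O(h^3t)$, while the atoms move by order $ht$. If $t$ is a small multiple of $\varepsilon/h^3$, the same observations are admissible for both dictionaries. This proves part 2. ∎

### D.2 Proof of Proposition 2

Near any $o\in\mathcal M$, the optimal matching is constant and $d_{\mathcal S}$ is analytic. Being curved is the injectivity of a linear map that depends analytically on $(o,E)$. By connectedness, one example suffices.

Put $k=d-1$, and let $o$ have $u_i=u_{r+i}=e_i$. The following maps preserve the cost and fix $o$:

- exchanging left and right eigenvectors;
- conjugating the eigenvectors;
- changing the sign of any one coordinate outside $\{1,r+1,\dots,r+k\}$.

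On their common fixed set, the eigenvalues are free, $u_1=u_{r+1}=e_1+x$ with $x\in\mathbb R^k$, and all other vectors are fixed. The coordinates $\xi,\zeta$ are equivariant. So $Q$ can be computed on this set, whose tangent space is $\mathbb K^r\oplus\mathbb R^k$.

The eigenvalue factor is flat and contributes nothing to $Q$. On the factor $\mathbb R^k$, we have $\delta=e^{-2\psi}$ with
$$\psi=\tfrac12\log(1+|x|^2)+\tfrac12\log(1+|a|^2)-\log(1+\langle x,a\rangle).$$
Also $\varphi=4(\psi+m\psi^2)+O(\psi^3)$, where $m=0,\,-2,\,-1,\,-\tfrac23$ for the four costs in the order of Section 2. Up to scale, the coordinates $\xi,\zeta$ differ from $x,a$ by terms of degree at least three, which do not affect the part of bidegree $(2,2)$. Hence
$$q\ \propto\ (\tfrac12+m)\langle x,a\rangle^2+\tfrac m2|x|^2|a|^2,\qquad Q(x;C)\ \propto\ (1+2m)\,Cx+m(\operatorname{tr}C)\,x.$$

Let $E$ be the graph of an injective real-linear map $\mathbb R^k\to\mathbb K^r$. The values of $Q$ lie in $\mathbb R^k$, which meets $E$ only at zero. Identifying $E$ with $\mathbb R^k$, the condition $Q(e;T(e))\in E$ therefore reads
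$$(1+2m)\,T(x)x+m\,(\operatorname{tr}T(x))\,x=0\qquad\text{for all }x.$$
Write $T_{abc}=T(e_a)_{bc}$ and $\tau_a=\operatorname{tr}T(e_a)$. The tensor $(1+2m)T_{abc}+m\tau_a\delta_{bc}$ is antisymmetric in $(a,b)$ and symmetric in $(b,c)$, so it vanishes. Taking the trace over $(b,c)$ gives $(1+(k+2)m)\tau_a=0$. For all four values of $m$ and all $k\ge2$, both $1+(k+2)m$ and $1+2m$ are nonzero. Thus $T=0$, and $E$ is curved. ∎
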